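# CHOOSING EQUIVARIANCE CONSTRAINTS FOR DEEP NEURAL NETWORKS IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An equivariant architecture is specified by an action of the symmetry group on its neurons. We prove that choosing this action is intractable in the worst case, even for two data points and with a very large slack in size. For an explicit sequence of finite groups acting on $\mathbb R^m$ and some $\varepsilon>0$, it is NP-hard to distinguish two cases. In the first, a layerwise invariant network with at most $m$ neurons separates the two points, for any continuous non-polynomial activation. In the second, every separating network with a layerwise or exotic constraint has more than $2^{m^\varepsilon}$ neurons, whatever its depth and activations. For Tanh, the gap holds among all exactly invariant multilayer perceptrons. We also show, without complexity assumptions, that fixing the action in advance can be exponentially wasteful. For sign flips acting on $d\times d\times d$ tensors, one constraint that covers all layerwise invariant networks with $O(d)$ neurons needs $2^{\Omega(d)}$ neurons. Unbounded depth is necessary for this second gap.

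---

The usual way to build a symmetry into a neural network is to let the group act on the neurons and to tie the weights accordingly (Wood & Shawe-Taylor, 1996; Cohen & Welling, 2016). The task determines the action on inputs and outputs. The action on the hidden neurons is left to the designer.

**Definition 0.1.** Let $\rho:G\to\mathrm{GL}(m,\mathbb R)$ be a representation of a finite group. A function $f:\mathbb R^m\to\mathbb R$ is *invariant* if $f(\rho(g)x)=f(x)$ for all $g$ and $x$. It *separates* $x$ and $x'$ if $f(x)\ne f(x')$.

Extending Agrawal & Ostrowski (2022), Anonymous (2026) described the designer's options for shallow networks with many common activations. Each option is a homomorphism $\Psi$ from $G$ to a wreath product. Some give the classical layerwise constraints, and the others give *exotic* constraints that couple consecutive layers. Their experiments show that the choice affects accuracy, and they single out the selection of $\Psi$ for a given task as the main practical problem left open. Ông & Bökman (2026) ask a similar question. A poor choice cannot always be repaired by more width or depth.

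**Example 0.2.** Let $G=\{\pm1\}^2$ act on $\mathbb R^3$ by $(g_1x_1,\,g_2x_2,\,g_1g_2x_3)$. One orbit of four neurons computes
$$f(x)=\sum_{g\in G}\mathrm{ReLU}(g_1x_1+g_2x_2+g_1g_2x_3-1),$$
which separates $(1,1,1)$ and $(1,1,-1)$. No layerwise invariant network whose neurons are permuted in orbits of size at most two can do so. Indeed, suppose that a pre-activation is affine on the cube $\{\pm1\}^3$. It is invariant under a subgroup of order two, so there it depends on at most one coordinate. The activated neuron is then affine on the cube as well. By induction the output is affine on the cube, and invariance makes it constant there.

Copies of the regular representation always suffice (Ravanbakhsh, 2020), but each costs $|G|$ neurons, which can be exponential in $m$. For large groups one would therefore like one of two things: an algorithm that finds a small adequate $\Psi$ whenever one exists, or a single $\Psi$ of moderate size that is as good as every small one. We show that in general the first is impossible unless $\mathrm P=\mathrm{NP}$ (Theorem 2.3 and Corollary 2.4), and that the second is impossible outright (Theorem 3.1).

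Earlier work mostly studies a constraint that has already been chosen. Pacini et al. (2025) characterize the pairs that a given architecture separates. Blum & Rivest (1992) and Kiani et al. (2024) show that finding *weights* can be hard. In our instances, once $\Psi$ is known, almost all weights separate the data if the activation is analytic (Remark 2.6).

For permutations of the nodes of a graph, constraints are organized by the Weisfeiler–Leman hierarchy (Cai et al., 1992; Anderson & Dawar, 2017; Maron et al., 2019; Bhattacharyya, 2026). Determining the level that a graph needs is NP-hard (Lichter et al., 2025). However, each level can be tested on a pair of graphs in time polynomial in the size of the corresponding network, so one can climb the hierarchy until it works. Our main result rules out such a strategy for general groups. Its closest analogue is the theorem of Atserias & Müller (2020) that short resolution proofs are NP-hard to find. The closest analogue of our second result is due to Garg et al. (2020). They show that generating invariants of a torus action on 3-tensors cannot be encoded in one small arithmetic circuit unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

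**Definition 0.3.** A *network* with activation $\sigma$ and $L$ hidden layers computes $h_0=x$ and
$$z_\ell=W_\ell(h_0,\dots,h_{\ell-1})+b_\ell\in\mathbb R^{n_\ell},\qquad h_\ell=\sigma(z_\ell),\qquad f=A(h_0,\dots,h_L)+b\in\mathbb R. \tag{1}$$
Its *width* is $\max_\ell n_\ell$ and its *size* is $N=\sum_\ell n_\ell\ge1$. It is a *multilayer perceptron* (MLP) if every affine map reads only the preceding layer.

The argument runs as follows. We attach to each $\Psi$ a *spectrum* of at most $2N$ characters, which limits the parities that its networks can compute. For a generalized Heisenberg group the characters are matrices, and a matrix of rank $r$ costs $2^{\Omega(r)}$ neurons. We encode a formula in a system of linear equations for a matrix. The system has a rank one solution if the formula is satisfiable, and no solution of small rank otherwise. Finally, we encode the system in two points, in such a way that the spectrum of any small separating $\Psi$ reveals a solution of small rank.

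## 1 The Structure of Equivariance Constraints

This section provides one tool for lower bounds and one for constructions. Complete proofs of all results are in Appendix A, and the main text explains the ideas.

### 1.1 Types and Their Spectra

Write $\mathrm{Aff}_1$ for the group of invertible affine maps of $\mathbb R$. The wreath product $\mathrm{Aff}_1\wr S_n$ acts on $\mathbb R^n$ by permuting the coordinates and applying an affine map to each.

**Definition 1.1.** A *type* $\Psi$ is a sequence of homomorphisms $\Psi_\ell:G\to\mathrm{Aff}_1\wr S_{n_\ell}$. Its *orbits* are the orbits of neurons under the permutation parts. A network *obeys* $\Psi$ if its output is invariant and
$$z_\ell(\rho(g)x)=\Psi_\ell(g)\,z_\ell(x)\qquad\text{for all }\ell,g,x. \tag{2}$$
The network is *layerwise* if, in addition, the $\Psi_\ell$ are permutation representations and all affine maps in (1) are equivariant. We say that $\Psi$ *separates* a pair of points if some network obeying $\Psi$, with any activation, separates it.

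Condition (2) does not prescribe how the weights achieve it. It covers the exotic constraints of Anonymous (2026, Theorem 2.1) and the deep signed permutation constraints of Agrawal & Ostrowski (2023).

For a neuron $\nu$, let $H_\nu$ be the subgroup of all $g$ for which $\Psi(g)$ fixes the index $\nu$ and acts on that coordinate as the identity. It depends only on $\Psi$, and by (2) the pre-activation $z_\nu$ is $H_\nu$-invariant.

Fix a subgroup $Z\le G$ that is a vector space over $\mathbb F_2$. We identify an element $c$ of the dual space $Z^*$ with the character $\zeta\mapsto(-1)^{\langle c,\zeta\rangle}$.

**Definition 1.2.** Let $T_\nu\le Z^*$ be the annihilator of $H_\nu\cap Z$. The *spectrum* of $\Psi$ is $\Sigma(\Psi)=\bigcup_\nu T_\nu$.

**Proposition 1.3.** *The index $[G:H_\nu]$ is at most twice the size of the orbit of $\nu$. A type of size $N$ has $|\Sigma(\Psi)|\le2N$.*

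### 1.2 Parity Tasks

Let $\rho$ be orthogonal, and let $V_a$, $a\in I$, be mutually orthogonal subrepresentations, called *blocks*. Assume that $Z$ acts on $V_a$ by a single character $c_a$, and choose a unit vector $\xi_a\in V_a$. We identify subsets of $I$ with vectors in $\mathbb F_2^I$. For $y,J\in\mathbb F_2^I$ put
$$x^y=\sum_{a\in I}(-1)^{y_a}\xi_a,\qquad \chi_J(y)=(-1)^{\langle J,y\rangle},\qquad c(J)=\sum_{a\in J}c_a. \tag{3}$$
We call $c(J)$ the *charge* of $J$.

**Proposition 1.4.** *Let $\mathcal S\subseteq\mathbb F_2^I$ contain the empty set and all singletons. Assume that*
$$J,J'\in\mathcal S\quad\text{and}\quad c(J),\,c(J'),\,c(J+J')\in\Sigma(\Psi)\qquad\Longrightarrow\qquad J+J'\in\mathcal S. \tag{4}$$
*Then for every network obeying $\Psi$, the function $y\mapsto f(x^y)$ is a linear combination of parities $\chi_J$ with $J\in\mathcal S$ and $c(J)=0$.*

The reason is that linear maps create no new parities, while a nonlinearity at $\nu$ only combines parities whose charges lie in $T_\nu$.

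*Remark 1.5.* The proof also applies when each neuron is an arbitrary function of several pre-activations, all invariant under $H_\nu$. Our lower bounds therefore extend to gated and multiplicative units.

Conversely, a parity can be computed if it can be assembled through charges that are carried by small representations.

**Proposition 1.6.** *Let $J\subseteq I$ be such that $\bigotimes_{a\in J}\xi_a$ has a non-zero projection onto the $G$-invariant tensors. Let $J$ be the set of leaves of a rooted tree in which all leaves have depth $L\geq 1$ and every node has at most $\kappa$ children. For every node, with leaf set $J'$, assume that each irreducible real representation of $G$ on which $Z$ acts by $c(J')$ has an image of order at most $B$.*

*Then for every continuous non-polynomial $\sigma$ there is a layerwise MLP with $L$ hidden layers and $f(x^y)=\chi_J(y)$ for all $y$. It has at most $(2B^2)^\kappa$ neurons per internal node, and its orbits have size at most $B^\kappa$.*

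## 2 Choosing a Constraint from Data

### 2.1 The Group and the Main Theorem

**Definition 2.1.** Let $G_d=\mathbb F_2^d\times\mathbb F_2^d\times\mathbb F_2^{d\times d}$ with the product
$$(u,v,\zeta)(u',v',\zeta')=(u+u',\ v+v',\ \zeta+\zeta'+uv'^T).$$
For $i,j\in[d]$ it has the two-dimensional representation
$$\rho_{ij}(u,v,\zeta)=(-1)^{\zeta_{ij}}\begin{pmatrix}0&1\\1&0\end{pmatrix}^{v_j}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{u_i}.$$
The input representation is $\rho=\big(\mathbf 1\oplus\bigoplus_{i,j}\rho_{ij}\big)^{\otimes3}$, of dimension $m=(2d^2+1)^3$.

Thus $G_d$ acts on 3-tensors by signed permutations. We take $Z=\{(0,0,\zeta)\}$ and identify $Z^*$ with $\mathbb F_2^{d\times d}$ through the entrywise pairing. The price of a character is governed by its rank.

**Proposition 2.2.** *Let $c\in\mathbb F_2^{d\times d}$.*

1. *If $c$ annihilates $H\cap Z$ for a subgroup $H\le G_d$, then $\operatorname{rank}c\le2\log_2[G_d:H]$.*
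2. *An irreducible real representation of $G_d$ on which $Z$ acts by $c$ has an image of order at most $2^{2\operatorname{rank}c+1}$.*

In the main theorem, the group and its representation depend only on $d$. The instance is encoded in the two data points.

**Theorem 2.3.** *There are $\varepsilon>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an integer $d$ and points $x,x'\in\{0,\pm1\}^m$ in different $G_d$-orbits, with the following properties.*

1. *If $\varphi$ is satisfiable, then for every continuous non-polynomial activation there is a layerwise MLP with $f(x)=1$ and $f(x')=-1$. It has at most $m$ neurons, at most $\log_2m$ hidden layers, and orbits of size at most $2^{14}$.*
2. *If $\varphi$ is unsatisfiable, then every type that separates $x$ and $x'$ has an orbit of more than $2^{m^\varepsilon}$ neurons.*

Knowing that a small type exists does not help in finding one. Recall that the exponential time hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\eta n})$.

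**Corollary 2.4.** *Consider an algorithm that, for every pair satisfying the conclusion of Theorem 2.3(1), returns a separating type of any size and depth, written as signed permutation matrices for the standard generators of $G_d$. If it runs in polynomial time, then $\mathrm P=\mathrm{NP}$. For some absolute $\delta>0$, a running time of $2^{m^\delta}$ contradicts ETH.*

For Tanh, no assumption on the form of the constraint is needed. By Vlačić & Bölcskei (2021) and Shahverdi et al. (2026, Theorem 4.1 and Section 5.1), every invariant Tanh MLP computes the same function as a Tanh MLP of no larger widths whose layers are equivariant under signed permutation actions. Since Tanh is odd and injective, the latter network obeys a type. Theorem 2.3 thus gives the following.

**Corollary 2.5.** *Given two points in different $G_d$-orbits, it is NP-hard to distinguish whether the smallest exactly invariant Tanh MLP separating them has at most $m$ or more than $2^{m^\varepsilon}$ neurons.*

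*Remark 2.6.* Suppose that we are handed the type in Theorem 2.3(1) and that $\sigma$ is real analytic, as GELU is. Then $f(x)-f(x')$ is a non-zero analytic function on the linear space of layerwise parameters. So almost every initialization already separates the data.

### 2.2 A Gap Problem for Matrix Rank

Given $Q_1,\dots,Q_q\in\mathbb F_2^{p\times p}$, call $M\in\mathbb F_2^{p\times p}$ a *solution* if
$$\langle Q_1,M\rangle=\dots=\langle Q_q,M\rangle=0\qquad\text{and}\qquad M_{11}=1. \tag{5}$$
We refer to $M_{11}$ as the *corner* of $M$.

**Theorem 2.7.** *Given a 3-CNF formula $\varphi$ and an integer $k\ge1$, one can construct a system (5) in time polynomial in $|\varphi|$ and $k$ with the following properties. If $\varphi$ is satisfiable, there is a solution of rank one. If there is a solution of rank at most $k$, then $\varphi$ is satisfiable.*

We store an assignment in the residues of a polynomial $\alpha\in\mathbb F_2[s]$, and store the powers of $\alpha$ in $M$. A solution of small rank yields sequences that satisfy short linear recurrences over $\mathbb F_2(s)$. A characteristic root of these sequences then serves as a substitute for $\alpha$.

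The device of reconstructing algebraic roots from low-degree moments and reading off an assignment with valuations is adapted from the polynomial-factor hardness proof for the closest vector problem by OpenAI (2026). Guruswami et al. (2026) study a closely related rank gap problem using moment matrices. We need rank exactly one in the satisfiable case and an arbitrary polynomial gap, and we prove that version in full.

### 2.3 From Matrices to Data Points

Fix a system (5) with $q\ge1$ and an integer $k\ge50$. Arrange $T=(2k+1)q$ *steps* in a cycle, and divide them into $2k+1$ *rounds* of $q$ consecutive steps. Extend the $Q_i$ periodically, so that every round contains every equation once.

Let $d=T(p+1)$. Along the diagonal of a $d\times d$ matrix, reserve for each step $i$ one $p\times p$ submatrix, called *slot* $i$, and one entry, called *flag* $i$. All of these occupy disjoint rows and disjoint columns.

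Let $I=(\mathbb Z/T)\times[p]^2$. The charge $c_{(i,e)}$ has a one at position $e$ of slot $i-1$, a one at position $e$ of slot $i$, and the value $(Q_i)_e$ in flag $i$. Its other entries vanish. The block $V_{(i,e)}$ is the tensor product of the representations $\rho_{jl}$ at the two or three non-zero positions $(j,l)$ of this charge, completed by a factor $\mathbf 1$ if needed. These blocks are distinct coordinate subspaces of $\rho$. Let $\xi_{(i,e)}$ be the tensor product of the first basis vectors.

A subset $J\subseteq I$ is now a sequence of $p\times p$ matrices $J_i$. Its charge is block diagonal, with
$$J_i+J_{i+1}\ \text{ in slot }i,\qquad\langle Q_i,J_i\rangle\ \text{ in flag }i. \tag{6}$$
The data points are $x=x^0$ and $x'=x^{y^*}$, where $y^*$ indicates the corner position of step $1$. They differ in the sign of one coordinate.

**Proposition 2.8.** *If the system has a solution, then $x$ and $x'$ lie in different orbits. If it has a solution of rank one, then the conclusion of Theorem 2.3(1) holds.*

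The network collects the parity $J=(M,\dots,M)$ over longer and longer intervals of steps. By (6), an interval carries charge only at its two ends, and each end has the rank of $M$.

**Proposition 2.9.** *Let $\Psi$ separate $x$ and $x'$, and let all its orbits have size at most $2^{k/2-1}$. Then some matrix in $\Sigma(\Psi)$ has a run of consecutive slots whose sum is a solution of rank at most $k$.*

This is where repeating the equations matters. A matrix that violates an equation raises a flag in every round through which it is carried, and each raised flag adds one to the rank. So over most rounds, a small type can only carry matrices that satisfy the equations.

Theorem 2.3 and Corollary 2.4 follow by combining these two propositions with Theorem 2.7.

## 3 Choosing a Constraint in Advance

One might hope to avoid the search with a generous type that is fixed before the task is known. This fails unconditionally, already for an abelian group. Let $G=Z=\{\pm1\}^d$ act on $\mathbb R^{d\times d\times d}$ by $x_{ijl}\mapsto g_ig_jg_l\,x_{ijl}$, so that $m=d^3$.

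**Theorem 3.1.** *There is an absolute constant $\gamma>0$ such that, for every even $t$ with $4\le t\le d/3$, there is a random pair of points with the following properties.*

1. *Let $\kappa\ge2$ and $\kappa^L\ge t$. For every continuous non-polynomial activation, each pair is separated by a layerwise MLP with $L$ hidden layers and at most $8^\kappa(t+L)$ neurons.*
2. *A fixed type of size $N$ and any depth separates the pair with probability at most $2N(d/t)^{-\gamma t}$.*

Take $\kappa=2$, $L=\lceil\log_2t\rceil$ and $t$ maximal. Each pair then needs only $O(d)$ neurons. A type that handles even half of the pairs needs $2^{\Omega(d)}=|G|^{\Omega(1)}$ neurons, a fixed power of the size of the regular representation. On a pair that it does not separate, no choice of weights does better than a constant.

The pairs come from parity constraints on an expander, as in Urquhart (1987), and we use the intermediate-size argument of Ben-Sasson & Wigderson (2001). Here a wide parity is cheap once its character is known. The lower bound comes from placing the expander at random among the indices, so that the required characters cannot be anticipated.

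At bounded depth, an exponential gap is impossible.

**Proposition 3.2.** *For every finite group, every representation of dimension $m$, and all $n\ge2$ and $L\ge1$, there is a permutation type with $L$ hidden layers and size at most*
$$(2^{10}m)^{(\log_22n)^L}$$
*with the following property. For any activation, its layerwise networks compute every function that is computed by a network of width at most $n$ with $L$ hidden layers obeying some type.*

For fixed $L$ and $n=m$, this bound is $2^{O(\log^{L+1}m)}$. Theorem 3.1 gives a matching lower bound $2^{\Omega(\log^{L+1}m)}$, on taking $\kappa=\lfloor\frac12\log_2d\rfloor$ and $t$ the largest even number not exceeding $\kappa^L$. So each hidden layer adds one logarithmic factor to the exponent of the worst-case cost.

## 4 Conclusion, Limitations, & Outlook

We showed that choosing an equivariance constraint is a computational problem in its own right. Two data points can admit a small layerwise network, while finding any adequate constraint of polynomial size is NP-hard. Committing to a constraint beforehand can cost an exponential factor. Exotic constraints remove neither obstacle.

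These are worst-case results for large groups, and the exponent $\varepsilon$ is small. They give no hardness for groups of polynomial order or for permutations of graph nodes. The lower bounds concern exactly invariant networks that obey a type. This covers all invariant Tanh MLPs, but we make no claim about canonicalization, approximate invariance, or other invariant networks with no action on their neurons. Our hard inputs also have many zero entries. It remains open which families of groups admit an efficient choice of $\Psi$, and which assumptions on the data make the choice easy.

## AI USE STATEMENT

This manuscript was written by an AI system, and its proofs have not been formalized. The attributions to OpenAI (2026) and Guruswami et al. (2026) are from memory. No proof depends on a statement from either work.

## A Proofs

### A.1 Types and Parity Tasks

*Proof of Proposition 1.3.* The stabilizer of the index $\nu$ acts on that coordinate through a homomorphism to $\mathrm{Aff}_1$ with kernel $H_\nu$. A finite subgroup of $\mathrm{Aff}_1$ has order at most two. This gives the first claim.

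Applied to $Z$, the same argument gives $|T_\nu|=[Z:H_\nu\cap Z]\le2|Z\nu|$. Since $H_{g\nu}=gH_\nu g^{-1}$ and $Z$ is abelian, $T_\nu$ is constant along each $Z$-orbit. Summing over these orbits gives $|\Sigma(\Psi)|\le2N$. □

*Proof of Proposition 1.4.* Regard all quantities in the network as functions of $y$, and let $\mathcal F=\operatorname{span}\{\chi_J:J\in\mathcal S\}$. Constants and input coordinates lie in $\mathcal F$. We show by induction that every neuron does.

An element $\zeta\in Z$ sends $x^y$ to $x^{y'}$ with $y'_a=y_a+\langle c_a,\zeta\rangle$. It therefore multiplies $\chi_J$ by $(-1)^{\langle c(J),\zeta\rangle}$. Suppose that the neurons in the layers before $\nu$ lie in $\mathcal F$. Then $z_\nu\in\mathcal F$, and $z_\nu$ is invariant under $H_\nu\cap Z$. By uniqueness of Fourier expansions, only parities from
$$\mathcal S_\nu=\{J\in\mathcal S:c(J)\in T_\nu\}$$
occur in $z_\nu$.

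The set $T_\nu$ is a subspace contained in $\Sigma(\Psi)$, so (4) shows that $\mathcal S_\nu$ is a subspace. The span of the parities in a subspace consists exactly of the functions that are constant on the cosets of its annihilator. Applying any function to $z_\nu$ preserves this property. Hence $\sigma(z_\nu)\in\mathcal F$.

Finally, the output lies in $\mathcal F$ and is $Z$-invariant, so all its parities have charge zero. □

*Proof of Proposition 1.6.* For a node $\tau$ with leaf set $J_\tau$, put $V_\tau=\bigotimes_{a\in J_\tau}V_a$ and $\xi_\tau=\bigotimes_{a\in J_\tau}\xi_a$. Working upwards from the leaves, decompose each $V_\tau$ into mutually orthogonal irreducible summands. At an internal node, do this by decomposing every tensor product of one summand from each child.

By assumption, some trivial summand at the root is not orthogonal to $\xi_{\rm root}$. Choose such a summand. It determines one summand at each child of the root, and recursively a summand $U_\tau$ at every node. The group $Z$ acts on $U_\tau$ by $c(J_\tau)$, so the image of $G$ on $U_\tau$ has order at most $B$.

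Let $P_\tau$ be the orthogonal projection onto $U_\tau$. For a leaf $a$, let $F_a$ be the orthogonal projection from $\mathbb R^m$ onto $U_a$. For a node with children $\tau_1,\dots,\tau_j$, let $F_\tau=P_\tau(F_{\tau_1}\otimes\dots\otimes F_{\tau_j})$. Since $U_\tau\subseteq\bigotimes_iU_{\tau_i}$, induction gives
$$F_\tau(x^y)=\chi_{J_\tau}(y)\,P_\tau\xi_\tau. \tag{7}$$
At the root this is a non-zero multiple of $\chi_J(y)$, in a trivial representation.

It remains to replace the equivariant map $\psi(u_1,\dots,u_j)=P_\tau(u_1\otimes\dots\otimes u_j)$ at each node by one hidden layer. Let $\bar G$ be the image of $G$ on $\bigoplus_iU_{\tau_i}$. It has order at most $B^\kappa$, and the action on $U_\tau$ factors through it. By (7), we only need to reproduce $\psi$ on the $\bar G$-stable set
$$Y=\{(\pm gP_{\tau_1}\xi_{\tau_1},\dots,\pm gP_{\tau_j}\xi_{\tau_j}):g\in\bar G\},\qquad|Y|\le(2B)^\kappa,$$
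where the signs are independent.

For continuous non-polynomial $\sigma$, the functions $u\mapsto\sigma(w\cdot u+b)$ span all functions on any finite set (Pinkus, 1999, Theorem 5.1). Choosing a basis among them gives a shallow network $\phi$ with $|Y|$ neurons and values in $U_\tau$ that equals $\psi$ on $Y$. The average
$$u\mapsto|\bar G|^{-1}\sum_{g\in\bar G}g^{-1}\phi(gu)$$
also equals $\psi$ on $Y$. Its hidden layer carries $|Y|$ copies of the regular representation of $\bar G$, and both of its affine maps are equivariant.

Place these networks in layers according to the height of their nodes. Compose each output map with the input map of the parent, and rescale at the root. The result is the required layerwise MLP. □

### A.2 The Price of a Character

*Proof of Proposition 2.2.* (1) The sets $U=\{u:(u,0,0)\in H\}$ and $V=\{v:(0,v,0)\in H\}$ are subspaces of codimension at most $\log_2[G_d:H]$. For $u\in U$ and $v\in V$, the group $H$ contains the commutator $(0,0,uv^T)$. Thus $u^Tc\,v=0$. A bilinear form that vanishes on $U\times V$ has rank at most $\operatorname{codim}U+\operatorname{codim}V$.

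(2) The elements $(u,v,\zeta)$ with $u^Tc=0$ and $cv=0$ form a subgroup of index $2^{2\operatorname{rank}c}$. The square of such an element is $(0,0,uv^T)$, and its commutator with any $(u',v',\zeta')$ is $(0,0,uv'^T+u'v^T)$. Both are annihilated by $c$. So the element acts by a map that squares to the identity and commutes with $G_d$. Its two eigenspaces are subrepresentations, and irreducibility forces it to act as $\pm1$. The bound follows. □

### A.3 The Rank Gap

*Proof of Theorem 2.7.* Let $\varphi$ have $n\ge1$ variables. Let $\pi_1,\dots,\pi_n$ be the first $n$ irreducible polynomials in $\mathbb F_2[s]$, and put
$$\Delta=\sum_i\deg\pi_i,\qquad D=k^3\Delta+8k,\qquad E=\{(i,e):0\le i\le D,\ 0\le e\le i\Delta\}.$$
A *label* $\omega$ is either the symbol $*$ or a pair $(C,\beta)$. Here $C$ is a clause and $\beta$ is one of the at most seven satisfying assignments of its variables.

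**The system.** For every label take an unknown matrix $M^\omega\in\mathbb F_2^{E\times E}$. Place these side by side and add unconstrained rows to obtain a square matrix $M$, ordered so that its corner is $M^*_{(0,0),(0,0)}$. For $0\le i,j\le D$ define
$$R^\omega_{ij}=\sum_{e,e'}M^\omega_{(i,e),(j,e')}\,s^{e+e'},\qquad\mu^\omega_j=R^\omega_{0j}. \tag{8}$$
Then $\deg\mu_j^\omega\le j\Delta$, and $\mu_0^*$ is the corner. Impose the following conditions.

- (a) $R^\omega_{ij}=\mu^\omega_{i+j}$ for every label, whenever $i+j\le D$.
- (b) $\mu^*_j=\sum_\beta\mu_j^{(C,\beta)}$ for every clause $C$ and all $j\le D$.
- (c) $\pi_i^j$ divides $\sum_{l\le j}\binom jl(-\beta_i)^{j-l}\mu_l^{(C,\beta)}$ for every label $(C,\beta)$, every variable $i$ of $C$, and all $j\le D$.

These amount to polynomially many homogeneous linear equations over $\mathbb F_2$, and they can be written down in polynomial time.

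**A satisfying assignment gives rank one.** Let $b$ satisfy $\varphi$. By the Chinese remainder theorem, some $\alpha\in\mathbb F_2[s]$ of degree less than $\Delta$ has $\alpha\equiv b_i\pmod{\pi_i}$ for all $i$. Let $w_{(i,e)}$ be the coefficient of $s^e$ in $\alpha^i$, with $\alpha^0=1$. Put $M^\omega=ww^T$ for $\omega=*$ and for the labels $(C,b|_C)$, and set all other entries of $M$ to zero.

Then $M$ has rank one and corner $1$. For the non-zero labels we have $R_{ij}^\omega=\alpha^{i+j}$, and the sum in (c) equals $(\alpha-b_i)^j$. So (a)–(c) hold.

**Small rank gives a satisfying assignment.** Let $M$ be a solution of rank at most $k$, and write $\mathbb K=\mathbb F_2(s)$. By (8), the matrix $R^\omega$ is obtained by multiplying $M^\omega$ on both sides by matrices over $\mathbb K$. Hence its first $k+1$ columns are linearly dependent over $\mathbb K$. By (a), the sequence $\mu_0^\omega,\dots,\mu_D^\omega$ then satisfies a monic linear recurrence of order at most $k$.

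Continue the sequence by this recurrence, and define a $\mathbb K$-linear functional on $\mathbb K[X]$ by $\lambda^\omega(X^j)=\mu_j^\omega$. Let $P^\omega$ be the monic generator of the largest ideal on which $\lambda^\omega$ vanishes. Its degree is at most $k$.

Fix a clause $C$. The functional $\lambda^*-\sum_\beta\lambda^{(C,\beta)}$ vanishes on the multiples of $P^*\prod_\beta P^{(C,\beta)}$, a polynomial of degree at most $8k$. By (b), it also vanishes on all polynomials of degree at most $D$. It is therefore zero, and it follows that
$$P^*\ \text{ divides }\ \prod_\beta P^{(C,\beta)}. \tag{9}$$
Since $\lambda^*(1)=1$, the polynomial $P^*$ is not constant. Fix a root $\alpha$ of it in an algebraic closure $\overline{\mathbb K}$. For each variable $i$, also fix an extension $v_i$ of the $\pi_i$-adic valuation to $\overline{\mathbb K}$, with $v_i(\pi_i)=1$.

*Claim.* If $P^{(C,\beta)}(\alpha)=0$ and $i$ is a variable of $C$, then $v_i(\alpha-\beta_i)>0$.

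The claim finishes the proof. By (9), we can select for every clause a satisfying $\beta$ with $P^{(C,\beta)}(\alpha)=0$. The values $v_i(\alpha)$ and $v_i(\alpha-1)$ cannot both be positive. So the selected assignments agree on shared variables, and together they satisfy $\varphi$.

To prove the claim, write $\lambda=\lambda^{(C,\beta)}$, $P=P^{(C,\beta)}$ and $r=\deg P\in[1,k]$. Put
$$\eta=(X-\beta_i)/\pi_i,\qquad\theta=(\alpha-\beta_i)/\pi_i.$$
The powers $1,\eta,\dots,\eta^{r-1}$ form a basis of $\mathbb K[X]/(P)$. The form $(F,F')\mapsto\lambda(FF')$ is non-degenerate on this quotient, because $(P)$ is the largest ideal on which $\lambda$ vanishes. Consider the matrices
$$B_h=\big(\lambda(\eta^{h+j+l})\big)_{0\le j,l<r}.$$
Then $B_0$ is invertible, and $B_h=\Theta^hB_0$, where the rows of $\Theta$ express multiplication by $\eta$ in the chosen basis. Since $P(\alpha)=0$, the element $\theta$ is an eigenvalue of $\Theta$.

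Take $h=k^3\Delta$, so that $h+2r-2\le D$. For $j\le D$, condition (c) says that $\lambda(\eta^j)$ belongs to $\mathbb F_2[s]$, and its degree is at most $j\Delta$. Thus $B_0$ and $B_h$ have polynomial entries, and
$$v_i(\det B_0)\le\deg\det B_0\le r(r-1)\Delta<k^2\Delta.$$
The element $\theta^h\det B_0$ is an eigenvalue of the polynomial matrix $B_h\operatorname{adj}(B_0)$. It is therefore integral over $\mathbb F_2[s]$ and has non-negative valuation. This gives $v_i(\theta)>-k^2\Delta/h=-1/k$.

On the other hand, $\theta$ has degree at most $k$ over $\mathbb K$, so the ramification index of $v_i$ on $\mathbb K(\theta)$ is at most $k$. A negative value of $v_i(\theta)$ would thus be at most $-1/k$. Hence $v_i(\theta)\ge0$, which means that $v_i(\alpha-\beta_i)\ge1$. □

### A.4 The Reduction

*Proof of Proposition 2.8.* Let $M$ be a solution and $J=(M,\dots,M)$. By (6) we have $c(J)=0$. So each $\rho_{jl}$ occurs an even number of times among the factors of $\bigotimes_{a\in J}V_a$. Contracting equal factors in pairs with the inner product gives an invariant linear functional that takes the value $1$ on $\bigotimes_{a\in J}\xi_a$.

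Apply this functional to the tensor product of the components of the input in the blocks $V_a$, $a\in J$. The result is an invariant polynomial with value $\chi_J(y)$ at $x^y$. Since $\chi_J(y^*)=(-1)^{M_{11}}=-1$, the points $x$ and $x'$ lie in different orbits. We have also verified the first hypothesis of Proposition 1.6.

Now let $M$ have rank one, so that its support is a rectangle. Build a tree on $J$ in three stages. First merge the entries within each non-zero row of each step. Then merge the rows within each step. Finally merge the steps $1,\dots,T$. At each level we merge adjacent items in pairs and pass a leftover item through a node with one child.

A merge of $u$ items takes $\lceil\log_2u\rceil$ levels and at most $2u$ internal nodes. All merges in a stage have the same number of items, so all leaves have the same depth. The depth is at most $\log_2(Tp^2)+3\le\log_2m$, and there are at most $6Tp^2\le6d^2$ internal nodes.

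In the first two stages, the leaf set of a node is a rectangle in a single step. Its charge has two slots of rank one and at most one non-zero flag, so it has rank at most three. In the last stage, the leaf set equals $M$ on an interval of steps and vanishes elsewhere. All flags then vanish, and the charge has rank at most two.

By Proposition 2.2(2), we may apply Proposition 1.6 with $B=2^7$ and $\kappa=2$. The orbits have size at most $2^{14}$. Since $k\ge50$ gives $d\ge200$, the number of neurons is at most $6\cdot2^{30}d^2\le8d^6\le m$. □

*Proof of Proposition 2.9.* By Propositions 1.3 and 2.2(1), every matrix in $\Sigma(\Psi)$ has rank at most $k$. If a charge $c(J)$ lies in $\Sigma(\Psi)$, the ranks of its slots and flags therefore add up to at most $k$. In particular, any sum of its slots has rank at most $k$. Suppose that no such charge has a run of slots whose sum is a solution. We show that $\Psi$ does not separate $x$ and $x'$.

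Call a round *clean* for $J$ if all its slots and flags vanish in $c(J)$. By (6), the matrices $J_i$ are then equal throughout the round, and their common *value* is orthogonal to $Q_1,\dots,Q_q$. Define
$$\mathcal S=\{J:\text{the value of every clean round of }J\text{ has corner }0\}.$$
The empty set lies in $\mathcal S$. A singleton at step $i$ has a non-zero slot $i$. Its clean rounds therefore avoid step $i$ and have value zero, so singletons lie in $\mathcal S$ as well.

To check (4), let $J,J'\in\mathcal S$ with $c(J),c(J'),c(J+J')\in\Sigma(\Psi)$. Each of $J$ and $J'$ has at most $k$ rounds that are not clean. Among the $2k+1$ rounds, one is therefore clean for both. This round is clean for $J+J'$, with a value $M$ of corner $0$.

Suppose that another clean round of $J+J'$ had a value $M'$ of corner $1$. Then $M+M'$ would be a solution. By telescoping in (6), it would equal the sum of the slots of $c(J+J')$ along a run from one of the two rounds to the other. We have excluded this, so $J+J'\in\mathcal S$.

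By Proposition 1.4, every network obeying $\Psi$ restricts to a combination of parities $\chi_J$ with $J\in\mathcal S$ and $c(J)=0$. For such $J$ all rounds are clean. Hence $J_1$ has corner $0$, and $\chi_J(y^*)=1=\chi_J(0)$. Therefore $f(x)=f(x')$. □

*Proof of Theorem 2.3.* Let $\varphi$ have $n$ variables and, after removing repetitions, $O(n^3)$ clauses. Apply Theorem 2.7 with $k=\max(n,50)$, and test by Gaussian elimination whether the system has a solution. If it has none, then $\varphi$ is unsatisfiable. In that case, replace the system by one whose only solution is the identity matrix of size $k+1$.

Construct $x$ and $x'$ as in Section 2.3. This takes polynomial time, and $m\le k^{c_0}$ for an absolute constant $c_0$. Proposition 2.8 shows that the two orbits are different and gives part (1).

If $\varphi$ is unsatisfiable, there is no solution of rank at most $k$. By Proposition 2.9, a separating type then has an orbit of size greater than
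$$2^{k/2-1}\ge2^{\sqrt k}\ge2^{m^\varepsilon},\qquad\varepsilon=1/(2c_0).$$
This is part (2). □

*Proof of Corollary 2.4.* Given $\varphi$, construct $x$ and $x'$ as above and run the algorithm for its allotted time. Take $\delta=\varepsilon$. For large $n$, either time bound is at most $2^{\sqrt k}$, and it also bounds the size $N$ of the output.

The spectrum of the returned type can be computed in time polynomial in $m$ and $N$. Indeed, $Z$ acts on the $2N$ signed neurons, and $H_\nu\cap Z$ is a point stabilizer for this action. Orbit enumeration gives generators of the stabilizer, and linear algebra gives its annihilator.

For each matrix in the spectrum and each run of slots, test whether the sum is a solution of rank at most $k$. Accept if one is found. Otherwise reject, including when the output is malformed or a time bound is exceeded.

If $\varphi$ is satisfiable, the returned type separates the pair, and we accept by Proposition 2.9. If we accept, then $\varphi$ is satisfiable by Theorem 2.7. We have thus decided 3-SAT in polynomial time or in time $2^{O(\sqrt n)}$, respectively. □

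### A.5 Constraints Fixed in Advance

*Proof of Theorem 3.1.* There is a constant $h>0$ such that, for every even $t\ge4$, some simple cubic graph on $t$ vertices has at least $h\min(|J|,t-|J|)$ edges leaving each vertex set $J$ (Bollobás, 1988). Let $I$ be the vertex set of such a graph. Put
$$r=\lfloor2d/(3t)\rfloor\ge(d/t)^{1/3}.$$
Give each of the $3t/2$ edges its own set of $r$ indices from $[d]$, and select one index from each set, uniformly and independently.

For a vertex $a$, let $\xi_a$ be the basis tensor given by the selected indices of its three edges, in increasing order, and let $V_a=\mathbb R\xi_a$. The charge $c(J)\in\mathbb F_2^d$ indicates the selected indices of the edges leaving $J$. The random pair is $(x^0,x^{y^*})$, where $y^*$ is any fixed singleton.

(1) Every selected index occurs at exactly two vertices, so $\bigotimes_{a\in I}\xi_a$ is invariant. Irreducible representations of $\{\pm1\}^d$ have images of order at most two. Apply Proposition 1.6 with $J=I$, $B=2$, and a tree with $\lceil t/\kappa^\ell\rceil$ nodes at height $\ell$. This tree has at most $t+L$ internal nodes, and $\chi_I(y^*)=-1$.

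(2) A fixed vector of weight at least $ht/3$ is supported on selected indices with probability at most $r^{-ht/3}$. By Proposition 1.3, the probability that $\Sigma(\Psi)$ contains such a vector is at most $2N(d/t)^{-ht/9}$. Assume that it contains none.

Let $\mathcal S=\{J:|J|<t/3\}$, which contains the singletons. If $J,J'\in\mathcal S$ and $J+J'\notin\mathcal S$, then $t/3\le|J+J'|<2t/3$. The charge $c(J+J')$ then has weight at least $ht/3$ and is supported on selected indices, so it is not in $\Sigma(\Psi)$. Thus (4) holds.

The only member of $\mathcal S$ with charge zero is the empty set. By Proposition 1.4, every network obeying $\Psi$ is constant on the points $x^y$. We may take $\gamma=h/9$. □

For Proposition 3.2 we count stabilizers by sampling group elements. The argument combines the ideas behind random Cayley expanders (Alon & Roichman, 1994) and probabilistic subgroup counting (Mann, 1996).

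**Lemma A.1.** *In a real representation $V$ of dimension $D\ge1$ of a finite group $G$, at most $2r^{\lceil\log_22D\rceil}$ subgroups of index at most $r$ are stabilizers of vectors.*

*Proof.* Choose an invariant inner product and put $j=\lceil\log_22D\rceil$. Let $H$ be the stabilizer of a vector, and let $U$ be the orthogonal complement of its fixed space $V^H$. For $g\in H$, let $S_g$ be the restriction of $(1+g)/2$ to $U$.

The elements of $H$ average to zero on $U$, so $S_g^TS_g$ averages to half the identity. For independent uniform $g_1,\dots,g_j\in H$ we obtain
$$\mathbb E\,\|S_{g_j}\cdots S_{g_1}\|_F^2=2^{-j}\dim U\le\tfrac12.$$
A common fixed unit vector in $U$ makes this norm at least one. So with probability at least $1/2$, the common fixed space of the $g_i$ equals $V^H$.

Now draw the $g_i$ uniformly from $G$. Their common fixed space equals $V^H$ with probability at least $\frac12[G:H]^{-j}$. These events are disjoint for different stabilizers $H$, because $H$ is the pointwise stabilizer of $V^H$. Their probabilities sum to at most one, which gives the bound. □

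*Proof of Proposition 3.2.* Suppose that the input and the layers constructed so far form a representation $V$ of dimension $D$. For each subgroup $H$ of index at most $2n$ that is the stabilizer of a vector in $V^*$, put $n$ copies of $G/H$ into the next layer.

By Lemma A.1, this layer has at most $(2n)^{\log_2D+4}$ neurons. The new total dimension $D'$ is therefore at most $(2n)^{\log_2D+5}$. Since $\log_22n\ge2$, we get
$$\log_2D'+10\le(\log_22n)(\log_2D+10).$$
Iterating from $D=m$ gives the size bound.

Now take a target network of width at most $n$ that obeys some type. Assume inductively that our feature map $\Phi:\mathbb R^m\to V$ is equivariant, and that its coordinates include the input and all target neurons of earlier layers. A target pre-activation in the next layer has the form $z_\nu=w(\Phi(x))+b$ with $w\in V^*$.

Since $z_\nu$ is $H_\nu$-invariant, we may replace $w$ by its average over $H_\nu$ without changing $z_\nu$. The stabilizer $H$ of the new $w$ contains $H_\nu$, so it has index at most $2n$ by Proposition 1.3. Take an unused copy of $G/H$, and give the neuron $gH$ the weights $g\cdot w$ and the bias $b$. There are enough copies for all target neurons in the layer. Give the remaining copies zero weights and biases. This layer is equivariant and completes the induction step.

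The target output is an affine function of the final features. It is invariant, so averaging its coefficients over $G$ leaves the function unchanged and makes the last affine map invariant. □
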